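\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{On the dual step length of nested primal-dual iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The admissible dual step length $\beta$ is studied for the nested primal-dual algorithm of Chen and Loris, which minimizes $f+g\circ A+h$ using $K$ warm-started inner iterations per gradient step. Convergence was known for $\beta\|A\|^2<1$. Without changing the algorithm or the range of the primal step length, we prove convergence for $\beta\|A\|^2<2-1/K$, and also up to an explicit bound $2-O(K^{-2})$ whose constant depends on the primal step length. The order $K^{-2}$ is optimal for odd $K$. When $h=0$, the threshold for convergence is exactly $2$ for every even $K$, and it is $2-2K^{-2}+O(K^{-3})$ for odd $K$. The linear rate that Chen and Loris conjectured for general $h$ is established on the enlarged range.
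\end{abstract}

\section{Introduction}

First order optimization algorithms converge only when their step lengths are suitably restricted. The standard example is the proximal gradient algorithm
\begin{equation}\label{eq:pg}
u_{n+1}=\prox_{\alpha h}(u_n-\alpha\nabla f(u_n))
\end{equation}
for a sum $f+h$ of convex functions, where one asks that $0<\alpha<2/L$, with $L$ a Lipschitz constant of $\nabla f$ \cite{CW}. Many problems in imaging contain a third convex term, composed with a linear map:
\begin{equation}\label{eq:problem}
\min_{u\in\R^d} f(u)+g(Au)+h(u).
\end{equation}
The proximal operator of $\alpha h+\alpha g\circ A$ is then rarely explicit. It can be approximated by an inner loop, which applies (\ref{eq:pg}) with a step length $\beta$ to a dual problem. On its own this loop converges for $\beta\|A\|^2<2$. The same range is available to the nested scheme if the inner loops are run until their errors are summable \cite{TWZ}.

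Chen and Loris \cite{CL} showed that a fixed number $K$ of inner iterations is enough, provided that each inner loop starts where the previous one ended and that the primal inner iterates are averaged. Their main theorem requires $0<\alpha<2/L$ and $\beta\|A\|^2<1$, and they remark that the second condition seems too restrictive. The inertial, variable metric and preconditioned extensions of their algorithm \cite{BPR,ABDPR,ADKS} keep this condition, or its variable metric analogue.

Larger steps have been obtained for algorithms without an inner loop. For $K=1$ the nested algorithm is that of \cite{CHZ}, and if also $h=0$ it is that of \cite{LV}. In the latter case Li and Yan \cite{LY} proved convergence under the sharp condition $\beta\|A\|^2<4/3$. The same constant governs several related methods \cite{HMXY,LY2}. For $K\geq2$ we know of no earlier convergence theorem for the algorithm of \cite{CL} with $\beta\|A\|^2>1$.

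The goal of this paper is to show that the admissible range grows with $K$, and to determine how fast it approaches the range of the inner loop. For arbitrary $h$ and every $0<\alpha<2/L$, we prove convergence when $\beta\|A\|^2<2-1/K$. This bound exceeds $4/3$ for all $K\geq2$. We also prove convergence when
\[
\beta\|A\|^2\leq 2-\frac{C}{K^2-3CK-C},\qquad C=2+\frac{2}{3(2-\alpha L)},
\]
provided that the denominator is positive. On the other hand, for odd $K$ the algorithm can fail as soon as $\beta\|A\|^2\geq2-2/(K^2+2)$. For $h=0$, which is the setting of \cite{BPR,ABDPR,ADKS}, we show that this last bound is asymptotically exact, and that the whole range $\beta\|A\|^2<2$ is admissible if and only if $K$ is even. Finally, we prove the conjecture on linear convergence stated after Theorem~2 of \cite{CL}.

\section{Nested Primal-Dual Algorithm and Its Inner Loop}

Throughout, $f:\R^d\to\R$ is convex with $L$-Lipschitz gradient ($L>0$). The functions $h$ on $\R^d$ and $g$ on $\R^{d'}$ are proper, convex and lower semi-continuous, $g^*$ is the Fenchel dual of $g$, and $A:\R^d\to\R^{d'}$ is linear. Norms of vectors are Euclidean. We use three standard facts \cite{BC}: proximal operators are nonexpansive; $x=\prox_h(a)$ if and only if $a-x\in\partial h(x)$; and
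\begin{equation}\label{eq:coco}
\|\nabla f(u)-\nabla f(u')\|^2\leq L\ip{\nabla f(u)-\nabla f(u')}{u-u'}.
\end{equation}

\begin{definition}
A pair $(\hat u,\hat v)$ is a \emph{primal-dual solution} of (\ref{eq:problem}) if
\begin{equation}\label{eq:kkt}
-\nabla f(\hat u)-A^T\hat v\in\partial h(\hat u)\qquad\text{and}\qquad A\hat u\in\partial g^*(\hat v).
\end{equation}
\end{definition}

In that case $\hat u$ solves (\ref{eq:problem}). We assume that a primal-dual solution exists, as does the proof in \cite{CL}. This holds if (\ref{eq:problem}) has a minimizer and $A(\operatorname{ri}\operatorname{dom}h)$ meets $\operatorname{ri}\operatorname{dom}g$.

Choose $u_0$, $v_0^0$, step lengths $0<\alpha<2/L$ and $\beta>0$, and an integer $K\geq1$ (called $k_{\max}$ in \cite{CL}). The algorithm of Chen and Loris computes, for $n=0,1,\ldots$,
\begin{equation}\label{eq:alg}
\left\{
\begin{array}{ll}
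u_n^k=\prox_{\alpha h}(u_n-\alpha\nabla f(u_n)-\alpha A^Tv_n^k),&k=0,\ldots,K,\\[2mm]
v_n^{k+1}=\prox_{\beta\alpha^{-1}g^*}(v_n^k+\beta\alpha^{-1}Au_n^k),&k=0,\ldots,K-1,\\[2mm]
u_{n+1}=\frac1K\sum_{k=1}^Ku_n^k,\qquad v_{n+1}^0=v_n^K.
\end{array}
\right.
\end{equation}
We abbreviate
\[
B=\sqrt\beta A,\qquad b=\|B\|^2=\beta\|A\|^2,\qquad \kappa=2-b,\qquad \nu=\frac{2}{\alpha L}-1>0.
\]
Given a primal-dual solution $(\hat u,\hat v)$, the iterates are centered and rescaled:
\[
x_n=u_n-\hat u,\qquad x_n^k=u_n^k-\hat u,\qquad y_n^k=\frac{\alpha}{\sqrt\beta}(v_n^k-\hat v),
\]
\[
\gamma_n=\alpha(\nabla f(u_n)-\nabla f(\hat u)),\qquad z_n=x_n-\gamma_n.
\]

\begin{lemma}\label{lem:normal}
There are convex lower semi-continuous functions $H,G\geq0$ with $H(0)=G(0)=0$ such that
\[
x_n^k=\prox_H(z_n-B^Ty_n^k),\qquad y_n^{k+1}=\prox_G(y_n^k+Bx_n^k).
\]
If $h=0$, then $H=0$. Moreover, $\|z_n\|^2\leq\|x_n\|^2-\nu\|\gamma_n\|^2$.
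\end{lemma}
\begin{proof}
Take
\begin{align*}
H(x)&=\alpha\big(h(\hat u+x)-h(\hat u)+\ip{\nabla f(\hat u)+A^T\hat v}{x}\big),\\
G(y)&=\alpha\big(g^*(\hat v+\sqrt\beta\alpha^{-1}y)-g^*(\hat v)\big)-\ip{B\hat u}{y}.
\end{align*}
By (\ref{eq:kkt}), both are nonnegative, and $H=0$ if $h=0$. The two recursions follow on writing (\ref{eq:alg}) as subdifferential inclusions. The last claim follows by expanding $\|x_n-\gamma_n\|^2$ and using (\ref{eq:coco}).
\end{proof}

When a single inner loop is considered, the index $n$ is dropped. Sums without limits run over $k=1,\ldots,K$. We write
\[
e^k=x^k-x^{k-1},\qquad \delta^k=y^k-y^{k-1},\qquad \rho^k=\delta^k+Be^k,
\]
and we use the subgradients
\begin{align*}
p^k&=z-B^Ty^k-x^k\in\partial H(x^k)&&(0\leq k\leq K),\\
s^k&=Bx^{k-1}-\delta^k\in\partial G(y^k)&&(1\leq k\leq K).
\end{align*}
They satisfy $\ip{p^k}{x^k}\geq H(x^k)\geq0$ and $\ip{s^k}{y^k}\geq0$. The latter inequality is equivalent to
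\begin{equation}\label{eq:basic}
\|y^k\|^2-\|y^{k-1}\|^2\leq2\ip{y^k}{Bx^{k-1}}-\|\delta^k\|^2.
\end{equation}

The next lemma records two familiar properties of proximal gradient iterations: neither the length of the steps nor the objective increases. It also measures the effect of the warm start.

\begin{lemma}\label{lem:inner}
Let $b\leq2$. Then:
\begin{enumerate}
\item $\|e^k\|^2\leq b\|\delta^k\|^2$ and $\|\delta^1\|\geq\|\rho^1\|\geq\|\delta^2\|\geq\dots\geq\|\delta^K\|\geq\|\rho^K\|$;
\item $\|\delta_{n+1}^1\|\leq\|\rho_n^K\|+\sqrt2\,\|z_{n+1}-z_n\|$;
\item the dual objective values
\[
\Phi^k=\ip{z-B^Ty^k}{x^k}-\tfrac12\|x^k\|^2-H(x^k)+G(y^k)
\]
satisfy $\Phi^1\geq\Phi^2\geq\dots\geq\Phi^K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $p^k-p^{k-1}=-B^T\delta^k-e^k$, monotonicity of $\partial H$ gives $\|e^k\|^2\leq-\ip{Be^k}{\delta^k}$. Hence $\|e^k\|^2\leq b\|\delta^k\|^2$ and $\|\rho^k\|^2\leq\|\delta^k\|^2-\kappa\|e^k\|^2$. Nonexpansiveness of $\prox_G$ gives $\|\delta^{k+1}\|\leq\|\rho^k\|$ and, because $y_{n+1}^0=y_n^K$,
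\[
\|\delta_{n+1}^1\|\leq\|\rho_n^K+B(x_{n+1}^0-x_n^K)\|.
\]
Nonexpansiveness of $\prox_H$ gives $\|x_{n+1}^0-x_n^K\|\leq\|z_{n+1}-z_n\|$. This proves points 1 and 2. For $k\geq2$, the inequalities $H(x^k)-H(x^{k-1})\geq\ip{p^{k-1}}{e^k}$ and $G(y^k)-G(y^{k-1})\leq\ip{s^k}{\delta^k}$ yield
\[
\Phi^k-\Phi^{k-1}\leq-\|\delta^k\|^2-\ip{Be^k}{\delta^k}-\tfrac12\|e^k\|^2\leq-\|\delta^k+\tfrac12Be^k\|^2.\qedhere
\]
\end{proof}

\section{Convergence Results}

Three more lemmas precede the main theorems. We set
\[
x^+=\frac1K\sum x^k,\qquad x^-=\frac1K\sum x^{k-1},\qquad w=x^+-x^-=\frac{x^K-x^0}{K},
\]
so that $x_n^+=x_{n+1}$. The effect of one inner loop is measured by
\[
D=K\|x^+\|^2+\|y^K\|^2-K\|z\|^2-\|y^0\|^2.
\]
By Lemma~\ref{lem:normal}, the energy $E_n=K\|z_n\|^2+\|y_n^0\|^2$ satisfies
\begin{equation}\label{eq:E}
E_{n+1}-E_n\leq D_n-K\nu\|\gamma_{n+1}\|^2.
\end{equation}

The first lemma is essentially the estimate of \cite{CL}, except that we keep the variance of the inner iterates, which is discarded there.

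\begin{lemma}\label{lem:CL}
One has $D\leq-W-\sum Q^k$, where
\[
W=\sum\|z-x^{k-1}\|^2+\sum\|x^k-x^+\|^2,\qquad Q^k=\|\delta^k\|^2+2\ip{Be^k}{\delta^k}+\|e^k\|^2.
\]
Furthermore, with $\mu^k=\frac12(x^k+x^{k-1})-\frac12(x^++x^-)$,
\begin{equation}\label{eq:W}
W=K\|z-x^-\|^2+2\sum\|\mu^k\|^2+\frac12\sum\|e^k\|^2-\frac K2\|w\|^2.
\end{equation}
\end{lemma}
\begin{proof}
We have $\ip{p^k}{x^k}\geq H(x^k)\geq H(x^k)-H(x^{k-1})\geq\ip{p^{k-1}}{e^k}$, and therefore
\[
\ip{p^k}{x^{k-1}}\geq-\ip{p^k-p^{k-1}}{e^k}=\ip{Be^k}{\delta^k}+\|e^k\|^2.
\]
Substitute $B^Ty^k=z-x^k-p^k$ in (\ref{eq:basic}), and use this bound together with
\[
2\ip{z-x^k}{x^{k-1}}=\|z\|^2-\|z-x^{k-1}\|^2-\|x^k\|^2+\|e^k\|^2.
\]
The result is
\[
\|x^k\|^2+\|y^k\|^2\leq\|z\|^2+\|y^{k-1}\|^2-\|z-x^{k-1}\|^2-Q^k.
\]
Summation gives the first claim, as $\sum\|x^k\|^2=K\|x^+\|^2+\sum\|x^k-x^+\|^2$. Identity (\ref{eq:W}) follows from $\sum\|z-x^{k-1}\|^2=K\|z-x^-\|^2+\sum\|x^{k-1}-x^-\|^2$, the parallelogram law
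\[
\|x^{k-1}-x^-\|^2+\|x^k-x^+\|^2=2\|\mu^k\|^2+\tfrac12\|e^k-w\|^2,
\]
and $\sum e^k=Kw$.
\end{proof}

The condition $b<1$ of \cite{CL} makes each $Q^k$ nonnegative. The next lemma instead treats the inner loop as a whole. Its second step bounds a last iterate by an average through the decrease of the objective, a device familiar from the rate analysis of (\ref{eq:pg}) in \cite{BT}.

\begin{lemma}\label{lem:key}
Let $K\geq2$ and $b\leq2$. Put
\[
m=\frac1{K-1}\sum_{j=1}^{K-1}x^j,\qquad \xi^k=x^k-m,\qquad V=\sum_{j=1}^{K-1}\|\xi^j\|^2.
\]
Then
\[
D\leq-K\|z-x^-\|^2-\Big(\kappa-\frac1K\Big)\Big(\|\xi^0\|^2+\frac{K}{K-1}V\Big)-\frac{K-1}{K}\|\xi^K\|^2.
\]
\end{lemma}
\begin{proof}
Note that $H(m)$ is finite by convexity. For $1\leq k\leq K$ define
\[
t^k=s^k-Bm=B\xi^{k-1}-\delta^k,\qquad
\varphi^k=H(m)-H(x^k)+\ip{p^k}{\xi^k}+\tfrac12\|\xi^k\|^2,
\]
and let $T=\sum\|t^k\|^2$.

\emph{Step 1: a bound on $D$ in terms of $\varphi^K$.} The right hand side of (\ref{eq:basic}) equals
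\[
2\ip{B^Ty^{k-1}}{x^{k-1}}+2\ip{B^T\delta^k}{m}+\|B\xi^{k-1}\|^2-\|t^k\|^2.
\]
We sum over $k$, substitute $B^Ty^j=z-x^j-p^j$, and use $\ip{p^j}{x^j}\geq0$ for $1\leq j\leq K-1$:
\begin{align*}
\|y^K\|^2-\|y^0\|^2\leq{}&2\sum_{j=0}^{K-1}\ip{z-x^j}{x^j}+2\ip{x^0-x^K}{m}+b(\|\xi^0\|^2+V)-T\\
&+2\ip{p^0}{m-x^0}-2\ip{p^K}{m}.
\end{align*}
Because $\ip{p^0}{m-x^0}\leq H(m)$ and $\ip{p^K}{x^K}\geq H(x^K)$, the last line is at most $2\varphi^K-\|\xi^K\|^2$. Next, $x^-=m+\xi^0/K$ and $x^+=m+\xi^K/K$, so that expanding around $m$ gives
\begin{align*}
&K\|x^+\|^2-K\|z\|^2+2\sum_{j=0}^{K-1}\ip{z-x^j}{x^j}+2\ip{x^0-x^K}{m}\\
&\qquad=-K\|z-x^-\|^2+\frac1K\big(\|\xi^0\|^2+\|\xi^K\|^2\big)-2\big(\|\xi^0\|^2+V\big).
\end{align*}
Together these relations yield
\begin{equation}\label{eq:step1}
D\leq-K\|z-x^-\|^2-\Big(\kappa-\frac1K\Big)\|\xi^0\|^2-\kappa V-\frac{K-1}K\|\xi^K\|^2+2\varphi^K-T.
\end{equation}

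\emph{Step 2: a bound on $\varphi^K$.} Let $\tilde G(y)=G(y)-\ip{Bm}{y}$, so that $t^j\in\partial\tilde G(y^j)$. One has
\[
\Phi^k=\varphi^k+\tilde G(y^k)+\ip{z}{m}-\tfrac12\|m\|^2-H(m).
\]
With $\eta^j=y^j-y^K$, point 3 of Lemma~\ref{lem:inner} therefore implies
\[
\varphi^K\leq\varphi^j+\tilde G(y^j)-\tilde G(y^K)\leq\varphi^j+\ip{t^j}{\eta^j},\qquad 1\leq j\leq K-1.
\]
We add these $K-1$ inequalities. The terms $H(m)-H(x^j)$ have a nonpositive sum by convexity. Since $\xi^1+\dots+\xi^{K-1}=0$, we also have $\sum_{j=1}^{K-1}\ip{p^j}{\xi^j}=-V-\sum_{j=1}^{K-1}\ip{B\xi^j}{\eta^j}$. Thus
\begin{equation}\label{eq:step2}
2(K-1)\varphi^K\leq-V+2\sum_{j=1}^{K-1}\ip{t^j-B\xi^j}{\eta^j}.
\end{equation}
The definition of $t^{j+1}$ reads $\eta^j+B\xi^j=\eta^{j+1}+t^{j+1}$. This has two consequences. First,
\[
2\ip{t^j-B\xi^j}{\eta^j}=\|\eta^j+t^j\|^2-\|\eta^{j+1}+t^{j+1}\|^2-\|t^j\|^2+\|B\xi^j\|^2,
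\]
so the sum in (\ref{eq:step2}) telescopes. Second, summing the relation over $j$ and using $\eta^K=0$ gives $\eta^1+t^1=\sum t^k$. Hence
\[
2(K-1)\varphi^K\leq\Big\|\sum t^k\Big\|^2-T+(b-1)V\leq(K-1)T+(1-\kappa)V.
\]
Insert this in (\ref{eq:step1}) and note that $\kappa-\frac{1-\kappa}{K-1}=\frac{K}{K-1}(\kappa-\frac1K)$.
\end{proof}

\begin{lemma}\label{lem:lyap}
Let $b\leq2$. Suppose that for each primal-dual solution there are constants $c,c'>0$ and numbers $0\leq R_n\leq c'E_n$ such that
\begin{equation}\label{eq:lyap}
E_{n+1}+R_{n+1}\leq E_n+R_n-c\sum\|e_n^k\|^2\qquad(n\geq0).
\end{equation}
Then $(u_n,v_n^0)$ converges to a primal-dual solution.
\end{lemma}
\begin{proof}
Let
\[
\Delta_n=K\nu\|\gamma_{n+1}\|^2+\|z_n-x_n^0\|^2+\tfrac12\sum\|\delta_n^k\|^2.
\]
Young's inequality gives $Q^k\geq\frac12\|\delta^k\|^2-3\|e^k\|^2$. By Lemma~\ref{lem:CL} and (\ref{eq:E}), it follows that $E_{n+1}-E_n\leq-\Delta_n+3\sum\|e_n^k\|^2$. Adding $c/3$ times this inequality to (\ref{eq:lyap}), we obtain
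\begin{equation}\label{eq:F}
F_{n+1}\leq F_n-\frac c3\Delta_n,\qquad\text{where}\quad F_n=\Big(1+\frac c3\Big)E_n+R_n.
\end{equation}
So $E_n$ is bounded and $\Delta_n\to0$. Consequently $(u_n,v_n^0)$ is bounded, $u_n^0-u_n\to0$ and $v_n^1-v_n^0\to0$. Passing to the limit in the first two lines of (\ref{eq:alg}) with $k=0$ shows that every limit point satisfies (\ref{eq:kkt}).

Now take such a limit point as $(\hat u,\hat v)$. The corresponding sequence $F_n$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. Thus $y_n^0\to0$ and $x_n=z_n+\gamma_n\to0$.
\end{proof}

We can now prove the main result. Recall that $\kappa=2-\beta\|A\|^2$.

\begin{theorem}\label{thm:main}
Let $0<\alpha<2/L$, $0<\beta\|A\|^2<2$ and $C=2+\frac{2}{3(2-\alpha L)}$. Suppose that
\[
\text{(i)}\quad\kappa>\frac1K\qquad\qquad\text{or}\qquad\qquad\text{(ii)}\quad\kappa\,(K^2-3CK-C)\geq C.
\]
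If problem (\ref{eq:problem}) has a primal-dual solution, then the sequence $(u_n,v_n^0)$ of algorithm (\ref{eq:alg}) converges to one, from any starting point.
\end{theorem}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:lyap}.

(i) Take $R_n=0$. If $K=1$, then $b<1$ and $Q^1\geq(1-b)\|e^1\|^2$, so Lemma~\ref{lem:CL} suffices. If $K\geq2$, use Lemma~\ref{lem:key} and $\sum\|e^k\|^2\leq4\sum_{j=0}^K\|\xi^j\|^2$. In both cases (\ref{eq:lyap}) follows from (\ref{eq:E}).

(ii) The condition forces $K\geq2$. A single inner loop may now increase $E_n$. We bound this increase by the length of its first step, and bound that step by what the preceding loop has dissipated.

From $Kw=\mu^K-\mu^1+\frac12(e^1+e^K)$, the Cauchy--Schwarz inequality gives
\[
K^2\|w\|^2\leq\Big(\frac12+\frac12+K-1\Big)\Big(2\|\mu^K\|^2+2\|\mu^1\|^2+\frac{\|e^1+e^K\|^2}{4(K-1)}\Big).
\]
By Lemma~\ref{lem:inner}, $\|e^k\|^2\leq2\|\delta^1\|^2$ for all $k$. Hence $K\|w\|^2\leq2\sum\|\mu^k\|^2+\frac2{K-1}\|\delta^1\|^2$, and (\ref{eq:W}) implies
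\begin{equation}\label{eq:W2}
W\geq K\|z-x^-\|^2+\frac K2\|w\|^2+\frac12\sum\|e^k\|^2-\frac{2}{K-1}\|\delta^1\|^2.
\end{equation}
Put $\theta=\frac{3\kappa}{2(1+\kappa)}=1-\frac{b}{2(1+\kappa)}$. Then
\begin{align*}
Q^k+\tfrac12\|e^k\|^2-\tfrac12\big(\|\rho^k\|^2-\|\delta^k\|^2\big)
&=\|\delta^k\|^2+\ip{Be^k}{\delta^k}+\tfrac32\|e^k\|^2-\tfrac12\|Be^k\|^2\\
&\geq\|\delta^k\|^2-\sqrt b\,\|e^k\|\|\delta^k\|+\tfrac{1+\kappa}2\|e^k\|^2\\
&\geq\theta\|\delta^k\|^2.
\end{align*}
Also, $\sum(\|\rho^k\|^2-\|\delta^k\|^2)\geq\|\rho^K\|^2-\|\delta^1\|^2$ by Lemma~\ref{lem:inner}. Combining these bounds with Lemma~\ref{lem:CL}, (\ref{eq:W2}) and (\ref{eq:E}), we find
\begin{equation}\label{eq:gain}
E_{n+1}-E_n\leq\Lambda\|\delta_n^1\|^2-P_n,\qquad \Lambda=\frac12+\frac2{K-1}=\frac{K+3}{2(K-1)},
\end{equation}
where
\[
P_n=K\|z_n-x_n^-\|^2+\frac K2\|w_n\|^2+K\nu\|\gamma_{n+1}\|^2+\frac12\|\rho_n^K\|^2+\theta\sum\|\delta_n^k\|^2.
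\]
Since $z_{n+1}-z_n=(x_n^--z_n)+w_n-\gamma_{n+1}$, Lemma~\ref{lem:inner} gives
\[
\|\delta_{n+1}^1\|\leq\|\rho_n^K\|+\sqrt2\big(\|z_n-x_n^-\|+\|w_n\|+\|\gamma_{n+1}\|\big),
\]
as well as $\sum\|\delta_n^k\|^2\geq K\|\rho_n^K\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:link}
\|\delta_{n+1}^1\|^2\leq2\chi P_n,\qquad \chi=\frac1{1+2K\theta}+\frac{3+1/\nu}{K}.
\end{equation}
Now $3C=7+1/\nu$, so condition (ii) can be rewritten as
\[
\frac{2K\theta}{1+2K\theta}=\frac{3K\kappa}{1+\kappa+3K\kappa}\geq\frac{7+1/\nu}{K}.
\]
Therefore $\chi\leq1-\frac4K<\frac{K-1}{K+3}$, that is, $2\Lambda\chi<1$. With $R_n=\Lambda\|\delta_n^1\|^2$, inequalities (\ref{eq:gain}) and (\ref{eq:link}) give
\[
E_{n+1}+R_{n+1}\leq E_n+R_n-(1-2\Lambda\chi)P_n.
\]
This implies (\ref{eq:lyap}), because $P_n\geq\frac\theta2\sum\|e_n^k\|^2$. Finally, $R_n\leq c'E_n$ for some $c'$, because $\prox_H$ and $\prox_G$ are nonexpansive and fix the origin.
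\end{proof}

When $h=0$ the dependence on $\alpha$ disappears, and the parity of $K$ becomes decisive.

\begin{theorem}\label{thm:h0}
Let $h=0$, $0<\alpha<2/L$ and $0<\beta\|A\|^2<2$. The conclusion of Theorem~\ref{thm:main} holds for every even $K$. It holds for odd $K\geq3$ provided that
\[
\kappa>\min\Big\{\frac{3}{K^2+2},\ \frac{2}{K^2-3K+1}\Big\}.
\]
\end{theorem}
\begin{proof}
Here $H=0$, so $e^k=-B^T\delta^k$ and $Q^k=\|\delta^k\|^2-\|e^k\|^2\geq(\frac1b-1)\|e^k\|^2$. Suppose that
\begin{equation}\label{eq:eps}
\frac K2\|w\|^2\leq2\sum\|\mu^k\|^2+\varepsilon\sum\|e^k\|^2.
\end{equation}
Then Lemma~\ref{lem:CL} gives $D\leq-(\frac1b-\frac12-\varepsilon)\sum\|e^k\|^2$. So (\ref{eq:lyap}) holds with $R_n=0$ whenever $b<2/(1+2\varepsilon)$.

For even $K$ one has $Kw=2\sum(-1)^k\mu^k$. By the Cauchy--Schwarz inequality, (\ref{eq:eps}) holds with $\varepsilon=0$, which proves the first claim.

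For odd $K$, let $\lambda_k=2(2k-K-1)/K$. Then $\sum(-1)^k\lambda_k=0$, and comparing the coefficients of each $x^j$ shows that
\[
Kw=\sum(-1)^{k-1}\Big(\lambda_k\mu^k+\frac1Ke^k\Big).
\]
We have $\sum\lambda_k^2=\frac{4(K^2-1)}{3K}$, so the choice $\varepsilon=\frac3{4K^2+2}$ gives $\frac12\sum\lambda_k^2+\frac1{K\varepsilon}=2K$. The Cauchy--Schwarz inequality again yields (\ref{eq:eps}). This covers $b<2-3/(K^2+2)$.

It remains to treat $\kappa>2/(K^2-3K+1)$, which forces $K>3$. In the spirit of \cite{LY}, we add a multiple of $\|B^Ty_n^0\|^2$ to the energy. Let
\[
a^k=B^Ty^k=z-x^k,\qquad \bar a^k=\tfrac12(a^k+a^{k-1}),\qquad R_n=\frac{\|a_n^0\|^2}{K-1}\leq E_n,
\]
and note that $a_{n+1}^0=a_n^K$. The definition of $W$ and the parallelogram law give
\[
W=2\sum\|\bar a^k\|^2+\frac12\sum\|e^k\|^2-\frac1K\Big\|\sum a^k\Big\|^2.
\]
Apply the Cauchy--Schwarz inequality to $\sum a^k=\sum\bar a^k+\frac12a^K-\frac12a^0$ and to $a^K=\bar a^K-\frac12e^K$:
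\begin{align*}
\frac1K\Big\|\sum a^k\Big\|^2&\leq2\sum_{k=1}^{K-1}\|\bar a^k\|^2+\|\bar a^K\|^2+\frac{\|a^K\|^2+\|a^0\|^2}{K-1},\\
\frac{2\|a^K\|^2}{K-1}&\leq\|\bar a^K\|^2+\frac{\|e^K\|^2}{2(K-3)}.
\end{align*}
It follows that
\[
W_n\geq\frac12\sum\|e_n^k\|^2+R_{n+1}-R_n-\frac{\|e_n^K\|^2}{2(K-3)}.
\]
Now $Q^k+\frac12\|e^k\|^2\geq\frac\kappa2\|\delta^k\|^2$, and $\|e^K\|^2\leq\frac bK\sum\|\delta^k\|^2$ by Lemma~\ref{lem:inner}. Hence
\[
D_n+R_{n+1}-R_n\leq-\frac12\Big(\kappa-\frac{2-\kappa}{K(K-3)}\Big)\sum\|\delta_n^k\|^2.
\]
The factor in parentheses is positive by assumption, and (\ref{eq:lyap}) follows.
\end{proof}

We next show how little room is left. The proof in \cite{CL} rests on the decrease of the squared distance
\[
N_n=K\|u_n-\hat u\|^2+\alpha^2\beta^{-1}\|v_n^0-\hat v\|^2,
\]
and the range in which this decrease holds can be identified exactly. The scalar test problem used below is the customary one for the constant $4/3$ (see e.g.\ \cite{HMXY}).

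\begin{theorem}\label{thm:sharp}
Fix $K\geq1$, $0<\alpha<2/L$ and the value $b=\beta\|A\|^2>0$.
\begin{enumerate}
\item Suppose that $K$ is even and $b\geq2$, or that $K$ is odd and $b\geq2-2/(K^2+2)$. Then there are a problem with $h=0$ and a unique primal-dual solution, and a starting point, for which $(u_n,v_n^0)$ does not converge to that solution. If the inequality on $b$ is strict, $u_n$ is unbounded.
\item The sequence $N_n$ is nonincreasing for all problems, primal-dual solutions and starting points if and only if $b\leq2-1/K$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Take $d=d'=1$, $A=1$, $\beta=b$, $f=h=0$, and let $g$ be the indicator function of $\{0\}$, so that $g^*=0$. The only primal-dual solution is $(0,0)$. With $q=1-b$ one finds $u_n^k=q^k(u_n-\alpha v_n^0)$, whence
\[
\begin{pmatrix}u_{n+1}\\ \alpha v_{n+1}^0\end{pmatrix}
=\begin{pmatrix}\omega&-\omega\\1-q^K&q^K\end{pmatrix}
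\begin{pmatrix}u_n\\ \alpha v_n^0\end{pmatrix},\qquad \omega=\frac1K\sum q^k.
\]
The characteristic polynomial is $\pi(t)=t^2-(\omega+q^K)t+\omega$. If $K$ is even and $b\geq2$, then $\pi(1)=1-q^K\leq0$. If $K$ is odd, put $r=b-1\geq K^2/(K^2+2)$. Then
\[
\frac{\pi(-1)}{1+r^K}=\frac{1-r^K}{1+r^K}-\frac{2r}{K(1+r)},
\]
which is negative for $r\geq1$. For $r<1$ write $r=\exp(-2\tau)$. The inequality $\tanh(K\tau)\leq K\tanh\tau$ gives
\[
\frac{\pi(-1)}{1+r^K}\leq\frac{K^2(1-r)-2r}{K(1+r)}\leq0.
\]
In all cases there is a real eigenvalue of modulus at least one, and we start at a corresponding eigenvector. If the inequality on $b$ is strict, the eigenvalue can be chosen of modulus greater than one. Moreover $\omega\neq0$ in that case, so the eigenvector has a nonzero first component.

2. By Lemma~\ref{lem:normal}, $N_{n+1}-N_n\leq D_n$. If $b\leq2-1/K$, then $D_n\leq0$ by Lemma~\ref{lem:key} (by Lemma~\ref{lem:CL} if $K=1$). Conversely, let $b>2-1/K$. In the example above, replace $h$ by the indicator function of $[0,\infty)$. The pair $(0,0)$ is still a primal-dual solution. Start at $u_0=1/K$ and $\alpha v_0^0=1/K-1$. Then $u_0^0=1$, while $u_0^k=0$ and $\alpha v_0^k=1/K-1+b$ for all $k\geq1$. Thus $N_1-N_0=b-2+1/K>0$.
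\end{proof}

Call \emph{threshold} the largest number such that convergence is guaranteed for all smaller positive values of $\beta\|A\|^2$. For $h=0$, Theorems~\ref{thm:h0} and~\ref{thm:sharp} show that the threshold is $2$ for even $K$ and $2-2K^{-2}+O(K^{-3})$ for odd $K$. For general $h$, fixed $\alpha L$ and odd $K$, its distance to $2$ lies between $(2-o(1))K^{-2}$ and $(C+o(1))K^{-2}$. The usual choice $\alpha=1/L$ gives $C=8/3$.

We turn to linear convergence. The inner loop that approximates $\prox_{\alpha h+\alpha g\circ A}(a)$ minimizes $\psi_a+\alpha^{-1}g^*$, where $\psi_a$ is convex and
\[
\nabla\psi_a(v)=-\alpha^{-1}A\prox_{\alpha h}(a-\alpha A^Tv).
\]
Chen and Loris \cite{CL} obtained a linear rate for $h=0$. They conjectured that it persists for general $h$ when $f$ and $\psi_a$ are strongly convex. It is enough to assume the latter for one value of $a$.

\begin{theorem}\label{thm:linear}
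Assume the hypotheses of Theorem~\ref{thm:main} or of Theorem~\ref{thm:h0}, and let $(\hat u,\hat v)$ be a primal-dual solution. Suppose that $f$ is strongly convex, and that $\psi_a$ is strongly convex for $a=\hat u-\alpha\nabla f(\hat u)$. Then $\|u_n-\hat u\|^2+\|v_n^0-\hat v\|^2=O(\epsilon^n)$ for some $0<\epsilon<1$.
\end{theorem}
\begin{proof}
With $y=\alpha(v-\hat v)/\sqrt\beta$ one has
\[
\nabla\psi_a(v)-\nabla\psi_a(\hat v)=-\alpha^{-1}A\prox_H(-B^Ty).
\]
The two strong convexity assumptions thus provide a $\sigma>0$ such that $\|\prox_H(-B^Ty)\|\geq\sigma\|y\|$ for all $y$, and $\|\gamma_n\|\geq\sigma\|x_n\|$ for all $n$. Since $x_{n+1}$ is the average of $x_n^1,\ldots,x_n^K$,
\[
\|z_n\|\leq\|z_n-x_n^0\|+\sqrt2\sum\|\delta_n^k\|+\sigma^{-1}\|\gamma_{n+1}\|.
\]
By nonexpansiveness of $\prox_H$,
\[
\sigma\|y_n^0\|\leq\|x_n^0\|+\|z_n\|\leq\|z_n-x_n^0\|+2\|z_n\|.
\]
Hence $E_n$, and with it $F_n$, is bounded by a constant multiple of $\Delta_n$. Inequality (\ref{eq:F}) then gives $F_{n+1}\leq\epsilon F_n$ for some $0<\epsilon<1$. The claim follows, because $\|y_n^0\|^2\leq F_n$ and $K\nu\sigma^2\|x_{n+1}\|^2\leq\Delta_n\leq3F_n/c$.
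\end{proof}

\section{Conclusions}

The nested algorithm of \cite{CL} tolerates a dual step almost twice as long as was known, with no loss in the primal step. The distance to the solutions is nonincreasing exactly up to $\beta\|A\|^2=2-1/K$. Convergence persists up to $2-O(K^{-2})$, because the warm start lets each inner loop compensate for the first step of the next one. The full range $\beta\|A\|^2<2$ is not admissible for any odd $K$, but it is for every even $K$ when $h=0$. In that case two inner iterations already raise the threshold from the value $4/3$ of \cite{LY} to $2$, whereas a third lowers it to a value between $19/11$ and $20/11$.

Some questions remain open. For general $h$ and even $K$, we have located the threshold only to within $O(K^{-2})$ of $2$, and we do not know whether it equals $2$. For odd $K\geq3$ its exact value is not determined. The constant $C$ in Theorem~\ref{thm:main} grows as $\alpha$ approaches $2/L$, and this may be an artifact of the proof. It would also be of interest to carry the larger steps over to the inertial and variable metric algorithms of \cite{BPR,ABDPR}.

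\end{document}
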